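\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\PO}{\mathrm{PO}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Poi}{Poi}

\title{Sharp Guarantees for In-Context Policy Optimization\\
without a Coverage Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
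We study how much pretraining a one-layer linear self-attention model needs in order to run a bandit policy-optimization algorithm in context. \citet{yu2026} state that the model imitates its teacher exactly under a signal-dominance assumption. For $K$ arms, trajectory length $N$ and exploration rate $\gamma$, their sample bound is of order at least $N^2K^3/\gamma^2$. We remove the assumption and reduce the bound to $O(N+K\min\{N,1/\gamma\}\log(K/\delta))$ at confidence $1-\delta$, for every teacher that the model can represent and for reward noise of any size. We prove a matching lower bound for all learners. For empirical risk minimization we find the exact worst-case threshold and its Gumbel limit. We also determine which teachers the model can represent. With the original query token, the earlier statement is false for a generic teacher, and we compute the bias that the trained model retains. With a different query token, every teacher can be represented and our guarantees apply to all of them.
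\end{abstract}

\section{Introduction}

Language models can improve an answer by reading their earlier attempts together with feedback on them \citep{madaan2023,shinn2023}. No parameter changes during this process, so the improvement has to be computed by the forward pass. \citet{yu2026} proposed In-Context Policy Optimization (ICPO) as a tractable model of this ability. A teacher runs policy optimization on a $K$-armed bandit, and one layer of linear self-attention (LSA) is trained to match the teacher's logits. Their main result, given in a population form and a finite-sample form, says that the trained layer reproduces the teacher's policy on unseen histories.

That result comes with two restrictions. It assumes that the signal dominates the noise, which at a fixed scale of the teacher and the tasks requires a noise variance of order $\gamma/K$. Its sample bound is also quadratic in the trajectory length and at least cubic in the number of arms. No lower bound was given that would justify either restriction. This leads to the question:

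\begin{center}
\emph{When does pretraining make linear self-attention imitate policy optimization exactly,\\ and how much data does it take?}
\end{center}

In this paper we answer both parts. The earlier analysis estimates a covariance matrix and bounds its smallest eigenvalue. We instead subtract the errors on consecutive prefixes of a trajectory. What remains is one quadratic polynomial in the reward for each arm, and all these polynomials have the same leading coefficient. Apart from a constant number of extra observations, two plays of each arm then determine the model, so the sample complexity is that of collecting two full sets of coupons. Our contributions are as follows.

\begin{itemize}
\item We give a necessary and sufficient condition for population equivalence (Theorem~\ref{thm:pop}). It involves neither the noise nor the exploration rate. It shows that the earlier theorem needs a correction, and that changing the query token is enough to make the conclusion hold for every teacher.
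\item We prove that $O(N+K\min\{N,1/\gamma\}\log(K/\delta))$ training pairs suffice for exact imitation on histories of every length (Theorem~\ref{thm:finite}). No learner can improve this order (Theorem~\ref{thm:lower}). We identify the limit law at the threshold (Theorem~\ref{thm:gumbel}) and show that the guarantee is stable under inexact training (Theorem~\ref{thm:stable}).
\item For teachers that the original architecture cannot imitate, we bound the error of the population minimizer and, for generic teachers, compute its limit as $N\to\infty$ (Theorem~\ref{thm:bias}).
\end{itemize}

\paragraph{Notation.}
We write $[K]=\{1,\dots,K\}$, $e_a$ for the standard basis vectors, $\one$ for the all-ones vector and $\Pi=I-\one\one^\top/K$. The norms $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms, and $\|x\|_\Gamma^2=x^\top\Gamma x$. Column $a$ of a matrix $A$ is $A_a$, and $\circ$ is the entrywise product. For a probability vector $p$, let $F(p)=\Diag(p)-pp^\top$. A Poisson variable of mean $\mu$ is denoted by $\Poi(\mu)$.

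\section{Related Work}

\paragraph{In-Context Learning and In-Context Reinforcement Learning.}
LSA is a standard model for in-context regression \citep{vonoswald2023,zhang2024}. For decision making, \citet{lin2023} show that deep transformers can approximate several bandit algorithms after supervised pretraining. \citet{park2024} and \citet{park2026} train one attention layer on a regret loss with full-information feedback and relate the result to Follow-the-Regularized-Leader. \citet{liang2026} and \citet{mo2026} study imitation of SARSA, actor-critic and soft Q-learning. They prove local convergence of training under richness conditions on the tasks. These works concern other teachers or other objectives. The closest work is \citet{yu2026}, from which we take the teacher, the architecture and the loss. To our knowledge, theirs is the best previous sample bound for this problem.

\paragraph{Identifiability of Linear Attention.}
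\citet{henry2024} describe which weights of a linear attention layer compute the same function. \citet{yau2024} view the layer as a linear predictor in polynomial features, and certify identifiability through the rank of their second-moment matrix. We use the same linear viewpoint and determine when the data collected by an adaptive bandit teacher identify the predictor. The obstruction in Theorem~\ref{thm:pop} comes from the query attending to itself, a term that is often removed by a mask \citep{ahn2023}.

\paragraph{Coupon Collecting.}
The time needed to collect several full sets of coupons was studied by \citet{newman1960}. We use the limit law of \citet{erdos1961}. Coupon collecting is also a familiar source of lower bounds in learning theory; see, for example, \citet{bousquet2020}.

\section{Preliminaries}

There are $K\ge2$ arms. Playing arm $a_t$ in round $t$ of a task $w\in\R^K$ gives the reward $r_t=w_{a_t}+\epsilon_t$. A history is any sequence $\cH_t=((a_s,r_s))_{s\le t}\in([K]\times\R)^t$.

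\paragraph{Policy Optimization Framework.}
A teacher is specified by a symmetric positive definite regularizer $H$, a step-size constant $c>0$, a visit penalty $\lambda\in\R$ and an exploration rate $\gamma\in[0,1)$. With $U=H^{-1}$ and $y_0=0$, its logits and policy are
\begin{equation}\label{eq:teacher}
y_t=\frac1t\sum_{s\le t}(r_s-\lambda)e_{a_s},\qquad
s^\PO_{t+1}=cUy_t,\qquad
p^\PO_{t+1}=(1-\gamma)\softmax(s^\PO_{t+1})+\frac\gamma K\one .
\end{equation}
This is the update of \citet{yu2026}, with their $V=-\lambda U$ and $\eta_t=c/t$. The policy depends on $cU$ only through $T:=c\,\Pi U$. The range of $T$ is $\one^\perp$ and its kernel is spanned by $H\one$.

\paragraph{Supervised Pretraining Data.}
Fix $N\ge3$ and put $n=N-1$. The teacher generates $B$ i.i.d.\ trajectories. Trajectory $\tau$ has task $w_\tau\sim\mathcal N(0,\tau_w^2I)$, where $\tau_w>0$. Its noise sequence $(\epsilon_{\tau,t})_t$ is independent of the task and of the random numbers used to sample actions. Except in Section~\ref{sec:bias}, the law of this sequence is arbitrary: it may be biased, dependent across rounds, heavy-tailed or identically zero. The dataset $\cD$ consists of the $M=Bn$ pairs $(\cH_{\tau,t},s^\PO_{\tau,t+1})$ with $\tau\in[B]$ and $t\in[n]$.

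We realize the mixture in \eqref{eq:teacher} as follows. Round $1$ is \emph{forced}, and each later round is forced independently with probability $\gamma$. A forced action is uniform on $[K]$, and an unforced action is drawn from the softmax. The expected number of forced plays of a given arm in rounds $1,\dots,n$ is
\[
\nu:=\frac{1+(N-2)\gamma}{K}.
\]

\paragraph{Linear Self-Attention.}
The parameters $\theta=(W^{KQ},W^{PV})$ are two unrestricted $(K+1)\times(K+1)$ matrices. On an input $E$ with $t+1$ columns, the layer returns
\[
f(E;\theta)=E+\tfrac1t\,W^{PV}EE^\top W^{KQ}E .
\]

\section{Theoretical Framework for ICPO}\label{sec:theory}

\paragraph{The Forward Pass.}
A history $\cH_t$ with $t\ge1$ is encoded by the columns $(e_{a_s},r_s)$, $s\le t$, followed by a fixed query $q=(q_x,q_r)$. The logits $\hat s_{t+1}$ are the first $K$ entries of the last output column, and $\hat p_{t+1}=(1-\gamma)\softmax(\hat s_{t+1})+\gamma\one/K$. We consider the \emph{original query} $q=(\one,0)$ of \citet{yu2026} and the \emph{swapped query} $q=(0,1)$. Results hold for both unless a query is named.

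\paragraph{Training Objective.}
Let $\err(\cH_t)=\Pi(\hat s_{t+1}-s^\PO_{t+1})$. The population and empirical Fisher-weighted losses are
\[
\cL(\theta)=\frac12\sum_{t=1}^n\E\|\err(\cH_t)\|_\Gamma^2\in[0,\infty],\qquad
\hat\cL(\theta)=\frac1{2M}\sum_{\tau,t}\|\err(\cH_{\tau,t})\|_{\hat\Gamma}^2,
\]
where $\Gamma=\frac1n\sum_{t\le n}\E F(p_t^\PO)$ and $\hat\Gamma=\frac1M\sum_{\tau,t}F(p^\PO_{\tau,t})$.

\begin{definition}
The parameter $\theta$ \emph{imitates} the teacher if $\hat p_{t+1}(\cH_t;\theta)=p^\PO_{t+1}(\cH_t)$ for every $t\ge1$ and every history $\cH_t$. The teacher is \emph{realizable} if some $\theta$ imitates it.
\end{definition}

\subsection{Theoretical Guarantees for Exact Imitation}

We begin with the population loss. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Population equivalence]\label{thm:pop}\leavevmode
\begin{enumerate}
\item[(a)] With the swapped query, every teacher is realizable. With the original query, a teacher is realizable if and only if $\lambda=0$ or $H\one$ is a multiple of one of $\one,e_1,\dots,e_K$.
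\item[(b)] We have $\cL(\theta)=0$ if and only if $\theta$ imitates the teacher. Hence, for a realizable teacher, the minimizers of $\cL$ are exactly the parameters that imitate it.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:pop} says that population training succeeds whenever success is possible. For $\sigma$-sub-Gaussian noise, \citet{yu2026} assume
\begin{equation}\label{eq:old}
c_\lambda:=\tau_w\gamma/K-(1-\gamma)c\|U\|_\op\sigma^2/2>0 .
\end{equation}
Part (b) shows that this condition is not necessary.

\begin{remark}[A correction]
Condition \eqref{eq:old} is not sufficient either. Take the original query, $H=\Diag(1,1,2)$, $\lambda\ne0$, $\gamma>0$ and small $\sigma$. Then \eqref{eq:old} holds, but by part (a) no parameter imitates the teacher. The gap is in step (e) of the two-channel lemma of \citet{yu2026}. That step discards a multiple of $\Pi W^{PV}_{11}\one$, where $W_{11}^{PV}$ is the upper left $K\times K$ block, and this vector need not vanish. Their conclusion is correct for $H=I$, and for all $H$ once the query is swapped.
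\end{remark}

Our main result is the finite-sample counterpart.

\begin{theorem}[Finite-sample equivalence]\label{thm:finite}
Let $B\ge6$ and $\mu=(B-5)\nu$. With probability at least
\begin{equation}\label{eq:prob}
1-e^{-\mu}\Big(K(1+\mu)+\sum_{j=0}^4\frac{\mu^j}{j!}\Big),
\end{equation}
every $\theta$ with $\hat\cL(\theta)=0$ imitates the teacher. In particular, if the teacher is realizable, $\delta\in(0,1)$ and
\begin{equation}\label{eq:B}
B\ \ge\ 5+\frac{2K}{1+(N-2)\gamma}\log\frac{10K}{\delta},
\end{equation}
then with probability at least $1-\delta$ every minimizer of $\hat\cL$ imitates the teacher.
\end{theorem}

The bound does not depend on $H$, $c$, $\lambda$, $\tau_w$, the noise or the length of the test history, and it remains finite at $\gamma=0$.

\begin{remark}[Comparison]
Condition \eqref{eq:B} is met with
\[
M=O\big(N+K\min\{N,1/\gamma\}\log(K/\delta)\big)
\]
training pairs. \citet{yu2026} obtain $\tilde O(N^2K/c_\lambda^2)$. Since $c_\lambda\le\tau_w\gamma/K$, their bound is of order at least $N^2K^3/(\tau_w\gamma)^2$. Their policy-matching experiment uses $K=10$, $N=30$, $\gamma=0.2$, $c=\tau_w=1$ and $\sigma=0.5$. With these values and $H=I$, condition \eqref{eq:old} fails, whereas \eqref{eq:prob} exceeds $0.99$ at $B=23$.
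\end{remark}

\begin{remark}[Other losses]
Theorems~\ref{thm:pop} and~\ref{thm:finite} use only the zero set of the loss. They therefore also hold for the average KL divergence between the teacher's and the student's policies.
\end{remark}

Next we show that no other architecture or training procedure needs fewer trajectories, up to a constant factor.

\begin{theorem}[Lower bound for all learners]\label{thm:lower}
Let $K\ge4$ and $0<\delta\le1/2$. Fix $B,N,c,\lambda,\gamma,\tau_w$ and the noise law. Suppose that a possibly randomized learner maps $\cD$ to a policy, and that for every $H\succ0$ with $H\one=\one$ its output agrees with the teacher on all histories with probability at least $1-\delta$. Then
\[
B\nu\ \ge\ \max\Big\{\Big(1-\frac1K\Big)\log\frac{K-2}4,\ \frac14\log\frac1\delta\Big\}.
\]
\end{theorem}

These teachers are realizable with either query. The minimax number of trajectories is therefore $\Theta(1+\nu^{-1}\log(K/\delta))$. For fixed $\delta$, bounded $\nu$ and $K\to\infty$, the bound \eqref{eq:prob} and Theorem~\ref{thm:lower} also agree in the leading constant: both give $B=(1+o(1))\nu^{-1}\log K$. The lower bound allows zero noise, so it persists under \eqref{eq:old}. For empirical risk minimization we can describe the whole transition.

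\begin{theorem}[Sharp threshold]\label{thm:gumbel}
Fix $\lambda\ne0$. Let $P(H)$ be the probability that every minimizer of $\hat\cL$ imitates the teacher. Let $K\to\infty$, with $B,N,\gamma$ depending on $K$ so that $\nu\to0$ and
\[
B\nu-\log K-\log\log K\to x\in\R .
\]
Then the infimum of $P(H)$ over realizable teachers converges to $\exp(-e^{-x})$.
\end{theorem}

Training does not reach zero loss in practice. At the same sample size, a small loss still controls the error on histories of every length. We have not optimized the polynomial factor.

\begin{theorem}[Stability to inexact training]\label{thm:stable}
Assume \eqref{eq:B}. With probability at least $1-2\delta$, the following holds for all $\theta$, all $t\ge1$ and all $\cH_t$. If the rewards in $\cD$ and in $\cH_t$ lie in $[-\rho,\rho]$, then
\[
\|\hat p_{t+1}(\cH_t;\theta)-p^\PO_{t+1}(\cH_t)\|
\le17n\Big(\frac{2\rho KM^2}{\delta\tau_w}\Big)^3\sqrt{\frac{2Mn}{\nu}\,\hat\cL(\theta)} .
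\]
\end{theorem}

\subsection{Theoretical Guarantees beyond Realizability}\label{sec:bias}

It remains to describe what the original architecture learns from the other teachers. Lemma~\ref{lem:closed} gives a parameter $\theta^\circ$ whose error on every history of length $t$ is $\beta^\circ/t$, where
\[
\beta^\circ:=-\lambda K\,T\one=-c\lambda K\,\Pi H^{-1}\one .
\]
A minimizer might trade this error for errors of another kind. The next theorem shows that, for generic teachers and long training trajectories, it does not.

\begin{theorem}[Bias of the original architecture]\label{thm:bias}
Use the original query, and let the noise be i.i.d.\ and centered with finite fourth moment. There is a constant $C$, depending only on the teacher, $\tau_w$ and the noise law, with the following property. Let $N\ge3$ and $\cL(\theta)\le\cL(\theta^\circ)$, as is the case for any minimizer. Then, for all $t\ge1$ and all $\cH_t$ with rewards in $[-\rho,\rho]$:
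\begin{enumerate}
\item[(a)] $\displaystyle\|\hat p_{t+1}-p^\PO_{t+1}\|\le C\Big(\frac1t+\frac{1+\rho^2}{\sqrt N}\Big)$;
\item[(b)] if $H\one$ is not a multiple of a vector in $\{0,1\}^K$, then
$\displaystyle\Big\|\err(\cH_t)-\frac{\beta^\circ}t\Big\|\le C(1+\rho^2)\frac{\log N}N$.
\end{enumerate}
\end{theorem}

In part (b), $\beta^\circ\neq0$ whenever $\lambda\ne0$. The trained model thus keeps an explicit bias, which fades as the context grows but is not removed by further pretraining.

\section{Conclusion}

We determined when one layer of linear self-attention can imitate the ICPO teacher and how many trajectories this takes in the worst case. The answer depends on how often each arm is played and not on the signal-to-noise ratio. As in \citet{yu2026}, the student is given the teacher's logits, and the guarantees concern parameters with minimal or small loss. We do not prove that gradient descent on the attention weights finds such parameters.

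\appendix
\section{Proofs and Technical Details for Section~\ref{sec:theory}}\label{app:proofs}

\subsection{Preliminaries and Key Lemmas}

The first lemma is a small variant of the Fisher bounds in \citet{yu2026}. The second is their closed form for the logits, with all terms retained.

\begin{lemma}[Fisher bounds]\label{lem:fisher}
For every probability vector $p$, we have $(\min_ap_a)\Pi\preceq F(p)\preceq\frac12\Pi$. Consequently $\softmax$ is $\frac12$-Lipschitz, and both $\Gamma$ and $\hat\Gamma$ lie between $\frac\nu n\Pi$ and $\frac12\Pi$.
\end{lemma}

\begin{proof}
We have $x^\top F(p)x=\min_m\sum_ap_a(x_a-m)^2\ge(\min_ap_a)\|\Pi x\|^2$. The absolute row sums of $F(p)$ are $2p_a(1-p_a)\le\frac12$, and $F(p)\one=0$. This gives the upper bound. The Jacobian of $\softmax$ at $s$ is $F(\softmax(s))$. Finally, $p_1^\PO$ is uniform and all later policies have entries at least $\gamma/K$.
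\end{proof}

Write
\[
\Pi\,[W^{PV}]_{1:K,:}=[\,A\ \ u\,],\qquad W^{KQ}q=(\phi,\psi),
\]
with $A\in\R^{K\times K}$, $u,\phi\in\R^K$ and $\psi\in\R$. As $\theta$ varies, the columns of $[\,A\ \ u\,]$ range freely over $\one^\perp$, and $(\phi,\psi)$ ranges freely over $\R^{K+1}$.

\begin{lemma}[Closed form of the error]\label{lem:closed}
For every history,
\begin{equation}\label{eq:err}
\err(\cH_t)=\frac1t\Big(\beta+\sum_{s\le t}h(a_s,r_s)\Big),
\end{equation}
where
\begin{equation}\label{eq:h}
h(a,r)=(A_a+ru)(\phi_a+\psi r)-(r-\lambda)T_a,\qquad
\beta=\begin{cases}(\one^\top\phi)A\one&\text{(original query)},\\ \psi u&\text{(swapped query)}.\end{cases}
\end{equation}
The parameter $\theta$ imitates the teacher if and only if $\beta=0$ and $h\equiv0$. Let $\theta^\circ$ be a parameter with $(A,u,\phi,\psi)=(T,0,-\lambda\one,1)$. It has $h\equiv0$, with $\beta=\beta^\circ$ for the original query and $\beta=0$ for the swapped query.
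\end{lemma}

\begin{proof}
Put $z_s=(e_{a_s},r_s)$. The last output column is
\[
q+\frac1tW^{PV}\Big(qq^\top+\sum_{s\le t}z_sz_s^\top\Big)W^{KQ}q .
\]
Take its first $K$ entries, apply $\Pi$, use $\Pi q_x=0$, and subtract $Ty_t$. This gives \eqref{eq:err} with $\beta=(Aq_x+q_ru)(\phi^\top q_x+\psi q_r)$, which is \eqref{eq:h}.

Since $\gamma<1$, the two policies agree on $\cH_t$ exactly when $\err(\cH_t)=0$. If this holds on the histories consisting of one and of two copies of $(a,r)$, then $\beta+h(a,r)=\beta+2h(a,r)=0$, so $\beta=h(a,r)=0$. The converse and the claims about $\theta^\circ$ follow by substitution.
\end{proof}

A \emph{residual pair} is any $(\beta,h)$ with $h(a,r)=d_{0,a}+d_{1,a}r+d_2r^2$ and $\beta,d_{0,a},d_{1,a},d_2\in\one^\perp$. Its error is defined by \eqref{eq:err}. Residual pairs form a finite-dimensional vector space that contains all pairs \eqref{eq:h}. Note that $d_2$ does not depend on the arm.

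Call $\cD$ \emph{covering} if the following two conditions hold.
\begin{enumerate}
\item[(C1)] Every arm is played in at least two trajectories.
\item[(C2)] Some arm $a^*$ is played both in a first round and in a later round, and one of these two kinds of play occurs in at least three trajectories.
\end{enumerate}
Let $\Delta$ be the minimum of $|w_{\tau,a}+\epsilon_{\tau,t}-w_{\tau',a}-\epsilon_{\tau',t'}|$ over $a\in[K]$, $\tau\ne\tau'$ and $t,t'\in[n]$. Rewards of one arm in different trajectories are at least $\Delta$ apart.

\begin{lemma}[Interpolation]\label{lem:interp}
Suppose that $\cD$ is covering, that $\Delta>0$, and that the rewards in $\cD$ lie in $[-\rho,\rho]$. If a residual pair has $\|\err\|\le\varepsilon$ on every history in $\cD$, then
\[
\|\beta\|+\max_{a,\ |x|\le\rho}\|h(a,x)\|\le34n(2\rho/\Delta)^3\varepsilon .
\]
In particular, $\varepsilon=0$ implies $\beta=0$ and $h\equiv0$.
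\end{lemma}

\begin{proof}
Put $\Lambda=2\rho/\Delta\ge1$ and $\varepsilon'=2n\varepsilon$. By \eqref{eq:err}, we have $\err(\cH_1)=\beta+h(a_1,r_1)$, and $t\err(\cH_t)-(t-1)\err(\cH_{t-1})=h(a_t,r_t)$ for $t\ge2$. Thus an observation $(a,r)$ in $\cD$ satisfies
\begin{equation}\label{eq:obs}
\|h(a,r)+\beta\|\le\varepsilon'\ \text{ in a first round},\qquad
\|h(a,r)\|\le\varepsilon'\ \text{ in a later round}.
\end{equation}
Let $g=h(a^*,\cdot)+\beta$ if $a^*$ opens three trajectories, and $g=h(a^*,\cdot)$ otherwise. By (C2), $\|g\|\le\varepsilon'$ at three points of $[-\rho,\rho]$ that are pairwise at least $\Delta$ apart. Lagrange's formula gives
\[
\|d_2\|\le3\varepsilon'/\Delta^2,\qquad \|g(x)\|\le3\Lambda^2\varepsilon'\quad(|x|\le\rho).
\]
Applying \eqref{eq:obs} to a play of $a^*$ of the other kind gives $\|\beta\|\le4\Lambda^2\varepsilon'$. Hence $\|h(a,r)\|\le5\Lambda^2\varepsilon'$ at every observation.

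By (C1), each arm $a$ has observed rewards $r,r'$ with $|r-r'|\ge\Delta$, and
\[
h(a,x)=\frac{x-r'}{r-r'}h(a,r)+\frac{x-r}{r'-r}h(a,r')+(x-r)(x-r')d_2 .
\]
For $|x|\le\rho$, the norm of this vector is at most $10\Lambda^3\varepsilon'+3\Lambda^2\varepsilon'$. Adding the bound on $\|\beta\|$ gives at most $17\Lambda^3\varepsilon'$.
\end{proof}

\begin{lemma}[Probability of covering]\label{lem:cover}
Let $B\ge6$ and $\mu=(B-5)\nu$. Then
\[
\PP(\text{\rm(C1) fails})\le K\,\PP(\Poi(\mu)\le1)\le2Ke^{-\mu/2},\qquad
\PP(\text{\rm(C2) fails})\le\PP(\Poi(\mu)\le4)\le16e^{-\mu/2}.
\]
Moreover, $\PP(\Delta\le x)\le KM^2x/\tau_w$ for all $x\ge0$. In particular, $\Delta>0$ almost surely.
\end{lemma}

\begin{proof}
Let $X_m$ count the successes in $m$ independent trials with success probability $1-e^{-\nu}$. The waiting times between successes can be written as $\lceil G_i/\nu\rceil$, where the $G_i$ are independent standard exponentials. If $X_m\le j$, the first $j+1$ waiting times sum to at least $m+1$, so $G_1+\dots+G_{j+1}>(m-j)\nu$. Therefore
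\begin{equation}\label{eq:poi}
\PP(X_m\le j)\le\PP\big(\Poi((m-j)\nu)\le j\big)\qquad(m\ge j).
\end{equation}
A trajectory has no forced play of a given arm with probability $(1-1/K)(1-\gamma/K)^{n-1}\le e^{-\nu}$. Apply \eqref{eq:poi} with $(m,j)=(B,1)$ and sum over the arms. This gives the first bound for (C1).

Now condition on trajectory $1$, and let $a',a''$ be its first two actions. Call another trajectory \emph{linking} if it opens with $a''$ or has a forced play of $a'$ in a later round. The other trajectories are linking independently, each with probability at least $1-e^{-\nu}$. Among five linking trajectories, three are linking for the same reason, and then (C2) holds with $a^*=a''$ or $a^*=a'$. Apply \eqref{eq:poi} with $(m,j)=(B-1,4)$. The exponential bounds follow from $\PP(\Poi(\mu)\le j)\le2^j\,\E2^{-\Poi(\mu)}=2^je^{-\mu/2}$.

Given the noise, each of the at most $KM^2$ differences in the definition of $\Delta$ is Gaussian with variance $2\tau_w^2$. It lies in $[-x,x]$ with probability at most $x/\tau_w$. These differences are indexed by all arms and rounds, so the adaptive choice of actions plays no role.
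\end{proof}

\begin{lemma}[Two rounds identify the error]\label{lem:two}
If a residual pair has $\err(\cH_1)=\err(\cH_2)=0$ almost surely along a teacher trajectory, then $\beta=0$ and $h\equiv0$.
\end{lemma}

\begin{proof}
Draw a dataset with $n=2$. Almost surely, the error vanishes on all its histories and $\Delta>0$. Since $\nu\ge1/K$, Lemma~\ref{lem:cover} shows that it is covering with positive probability when $B$ is large. Apply Lemma~\ref{lem:interp} to one such dataset.
\end{proof}

\subsection{Closed-Loop Imitation of Policy Optimization}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
(a) With the swapped query, $\theta^\circ$ imitates the teacher by Lemma~\ref{lem:closed}. Consider the original query. Since $\ker T$ is spanned by $H\one$, the stated condition says that $\beta^\circ=0$ or that $T_a=0$ for some $a$. In the first case, use $\theta^\circ$. In the second, start from $\theta^\circ$ and change $\phi_a$ to $(K-1)\lambda$. This keeps $h\equiv0$ because $A_a=u=0$, and it makes $\one^\top\phi=0$, so that $\beta=0$.

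Conversely, suppose that all columns $T_a$ are nonzero and that $h\equiv0$. Comparing coefficients in \eqref{eq:h} gives
\[
\psi u=0,\qquad \psi A_a+\phi_au=T_a,\qquad \phi_aA_a=-\lambda T_a\qquad(a\in[K]).
\]
If $u=0$, then $\psi A_a=T_a\ne0$, and so $\phi_a=-\lambda\psi$. If $\psi=0$, then $\phi_au=T_a\ne0$, and so $A_a=-\lambda u$. In both cases
\[
\beta=\Big(\sum_a\phi_a\Big)\Big(\sum_aA_a\Big)=-\lambda K\,T\one=\beta^\circ .
\]
Imitation therefore requires $\beta^\circ=0$.

(b) An imitating parameter has zero loss. If $\cL(\theta)=0$, then by Lemma~\ref{lem:fisher} the error vanishes almost surely at $t=1,2$. Lemmas~\ref{lem:two} and~\ref{lem:closed} show that $\theta$ imitates the teacher. For a realizable teacher, the minimum of $\cL$ is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By Lemma~\ref{lem:cover}, with probability at least \eqref{eq:prob} the dataset is covering and $\Delta>0$. On this event, let $\hat\cL(\theta)=0$. By Lemma~\ref{lem:fisher}, the error vanishes on $\cD$. Lemmas~\ref{lem:interp} and~\ref{lem:closed} then show that $\theta$ imitates the teacher.

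For a realizable teacher, every minimizer of $\hat\cL$ has zero loss. The failure probability is at most $(2K+16)e^{-\mu/2}\le10Ke^{-\mu/2}$, which is at most $\delta$ under \eqref{eq:B}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
By Lemma~\ref{lem:cover}, with probability at least $1-2\delta$ the dataset is covering and $\Delta\ge\delta\tau_w/(KM^2)$. By Lemma~\ref{lem:fisher}, every training error has norm at most $\varepsilon=(2Mn\hat\cL(\theta)/\nu)^{1/2}$. Lemma~\ref{lem:interp} and \eqref{eq:err} give $\|\err(\cH_t)\|\le34n(2\rho/\Delta)^3\varepsilon$. The policy error is at most half of this, again by Lemma~\ref{lem:fisher}.
\end{proof}

\subsection{Lower Bounds and the Sharp Threshold}

We first construct teachers that play almost all arms only when forced. Let $v=(K-1,K-2,\dots,1,-\binom K2)$. Its entries are nonzero and strictly decreasing, and they sum to zero. For $L>0$ and $\xi=(\xi_{ab})_{a<b}$ with entries in $[0,1]$, put
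\begin{equation}\label{eq:hard}
U_{L,\xi}=I+Lvv^\top+\sum_{a<b}\xi_{ab}(e_a-e_b)(e_a-e_b)^\top .
\end{equation}
Then $H=U_{L,\xi}^{-1}$ is positive definite and $H\one=\one$. Hence the teacher is realizable, and all columns $T_a$ are nonzero.

\begin{lemma}[Concentrated teachers]\label{lem:hard}
Let $\mathcal E$ be the event that every unforced action in $\cD$ lies in $\{1,K\}$. With all other parameters fixed, $\PP(\mathcal E)\to1$ as $L\to\infty$, uniformly in $\xi$.
\end{lemma}

\begin{proof}
Fix a trajectory, a length $t\in[n]$ and a word $(a_1,\dots,a_t)\in[K]^t$. Form $y_t$ from this word and from the task and noise of the trajectory. Given the noise, $v^\top y_t$ is an affine function of the task with a nonzero coefficient on $w_{a_1}$. Hence, almost surely, $v^\top y_t\ne0$ for all of the finitely many choices. These vectors do not depend on $L$ or $\xi$.

The corresponding logits equal $cL(v^\top y_t)v$ plus a term that is bounded uniformly in $L$ and $\xi$. Their softmax therefore concentrates on arm $1$ or on arm $K$ as $L\to\infty$. Given the tasks and the noise, a union bound over the rounds shows that the probability of $\mathcal E^c$ tends to zero uniformly in $\xi$. Bounded convergence completes the proof.
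\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $L$, and draw the $\xi_{ab}$ in \eqref{eq:hard} independently and uniformly from $[0,1]$. The teacher's policy on the one-step history $(a,\lambda+1)$ determines $\Pi Ue_a$, and we know that $\one^\top Ue_a=1$. The policy thus determines $U$, and hence $\xi$. So the learner yields an estimator $\hat\xi$ with $\PP(\hat\xi=\xi)\ge1-\delta$.

Let $\mathcal E_{ab}$ be the event that neither $a$ nor $b$ is played in $\cD$. Condition on all randomness except $\xi_{ab}$, including the random numbers used by the teacher and the learner. Until $a$ or $b$ is played we have $(e_a-e_b)^\top y_t=0$, so the logits do not depend on $\xi_{ab}$. By induction over the rounds, whether $\mathcal E_{ab}$ occurs does not depend on $\xi_{ab}$, and when it occurs, neither does $\cD$. Since $\xi_{ab}$ has no atoms, $\PP(\mathcal E_{ab}\cap\{\hat\xi=\xi\})=0$. Therefore $\delta\ge\PP(\bigcup_{a<b}\mathcal E_{ab})$.

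Let $Z$ count the arms in $\{2,\dots,K-1\}$ that have no forced play. Its law does not depend on $L$ or $\xi$. On $\mathcal E\cap\{Z\ge2\}$, some $\mathcal E_{ab}$ occurs. Letting $L\to\infty$ and using Lemma~\ref{lem:hard}, we obtain
\[
\delta\ge\PP(Z\ge2).
\]
For $j=1,2$, the probability that $j$ given arms have no forced play is
\[
\omega_j=\big[(1-j/K)(1-j\gamma/K)^{n-1}\big]^B\ge\exp\Big(-\frac{jB\nu}{1-j/K}\Big),
\]
where we used $1-x\ge e^{-x/(1-x)}$. As $K\ge4$, we get $\delta\ge\omega_2\ge e^{-4B\nu}$. This is the second bound.

For the first, put $m=\E Z=(K-2)\omega_1$. Since $\omega_2\le\omega_1^2$, the variance of $Z$ is at most $m$. If $m\ge4$, Chebyshev's inequality gives $\PP(Z\le1)\le m/(m-1)^2\le4/9$, which contradicts $\delta\le1/2$. Thus $m<4$, and the bound on $\omega_1$ gives $B\nu\ge(1-1/K)\log((K-2)/4)$.
\end{proof}

The next lemma shows that empirical risk minimization does need the second play of each arm.

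\begin{lemma}[One play is not enough]\label{lem:once}
Let $\lambda\ne0$. Almost surely, if some arm $a$ with $T_a\ne0$ is played at most once in $\cD$, then some $\theta$ with $\hat\cL(\theta)=0$ does not imitate the teacher.
\end{lemma}

\begin{proof}
Almost surely, no reward equals $-(K-1)\lambda$. Let $r$ be the observed reward of $a$, or any number other than $-(K-1)\lambda$ if $a$ is not played. Modify $\theta^\circ$ by setting
\[
\phi_a=(K-1)\lambda,\qquad A_a=\frac{r-\lambda}{r+(K-1)\lambda}\,T_a .
\]
Then $\one^\top\phi=0$ and $u=0$, so $\beta=0$ for both queries. We have $h(b,\cdot)\equiv0$ for $b\ne a$, and
\[
h(a,x)=\frac{K\lambda(r-x)}{r+(K-1)\lambda}\,T_a .
\]
Thus $h$ vanishes at every observation but is not identically zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gumbel}]
Let $W_K$ be the number of independent uniform draws from $[K]$ needed to see every value twice. \citet{erdos1961} proved that, for every real $x$,
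\[
\PP\big(W_K\le K(\log K+\log\log K+x)\big)\to\exp(-e^{-x}).
\]
The number of forced rounds in $\cD$ has mean $KB\nu$ and variance at most $KB\nu=o(K^2)$. It therefore equals $K(\log K+\log\log K+x+o_\PP(1))$. The forced actions are independent uniform draws, independent of this number. Let $\mathcal C$ be the event that every arm has at least two forced plays. By monotonicity and the continuity of the limit law, $\PP(\mathcal C)\to\exp(-e^{-x})$.

\emph{Lower bound on $P(H)$.} If $\mathcal C$ holds and (C1) fails, some arm has two forced plays in one trajectory and none in the others. This has probability at most
\[
KB\,\frac{\nu^2}2\,e^{-(B-1)\nu}=\frac{\nu e^\nu}2\cdot KB\nu e^{-B\nu}\to0,
\]
because $KB\nu e^{-B\nu}\to e^{-x}$ and $\nu\to0$. By Lemma~\ref{lem:cover}, (C2) fails with probability $o(1)$. These estimates do not depend on $H$. Lemma~\ref{lem:interp} now gives $P(H)\ge\PP(\mathcal C)-o(1)$, uniformly over realizable teachers.

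\emph{Upper bound on the infimum.} For each $K$, use \eqref{eq:hard} with $\xi=0$ and with $L$ so large that $\PP(\mathcal E^c)\le1/K$. By \eqref{eq:poi}, arms $1$ and $K$ both have at least two forced plays with probability $1-o(1)$. If this happens, $\mathcal E$ holds and $\mathcal C$ fails, then some arm is played at most once. Lemma~\ref{lem:once} gives $P(H)\le\PP(\mathcal C)+o(1)$.
\end{proof}

\subsection{Bias of the Original Architecture}

Throughout this subsection we work under the hypotheses of Theorem~\ref{thm:bias}. Constants may depend on the teacher, $\tau_w$ and the noise law, but not on $N$, $t$ or $\theta$. Put $\sigma^2=\E\epsilon_1^2$ and
\[
\chi(a,r)=\big(e_a,\ (r-\lambda)e_a,\ (r-\lambda)^2-\sigma^2\big)\in\R^{2K+1},\qquad
\bar\chi_t=\frac1t\sum_{s\le t}\chi(a_s,r_s).
\]
Every residual pair has $h=D\chi$ for a unique matrix $D$ with columns in $\one^\perp$, and then $\err(\cH_t)=\beta/t+D\bar\chi_t$. Along a teacher trajectory, $|r_s|\le\|w\|+|\epsilon_s|$, so $\sup_t\E\|\bar\chi_t\|^2<\infty$.

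\begin{lemma}[Second moments do not degenerate]\label{lem:excite}
There are $\kappa>0$ and $t_0$ such that $\E[\bar\chi_t\bar\chi_t^\top]\succeq\kappa I$ for all $t\ge t_0$.
\end{lemma}

\begin{proof}
Let $\pi(y)=(1-\gamma)\softmax(Ty)+\gamma\one/K$, so that $p_s:=p^\PO_s=\pi(y_{s-1})$. Put $z=w-\lambda\one$ and $\mathcal Q=\{z:\max_a|z_a|<1/\|T\|_\op\}$. For $z\in\mathcal Q$, the map $\Phi_z(y)=z\circ\pi(y)$ is bounded and, by Lemma~\ref{lem:fisher}, $\frac12$-Lipschitz. It has a unique fixed point $y(z)$, which is continuous in $z$. Every sufficiently small $y$ equals $y(z)$ for some $z\in\mathcal Q$: take $z_a=y_a/\pi_a(y)$.

Condition on a task with $z\in\mathcal Q$. The strong law for martingale differences with bounded second moments gives, almost surely,
\begin{equation}\label{eq:slln}
\bar\chi_t-\frac1t\sum_{s\le t}\big(p_s,\ z\circ p_s,\ \langle z\circ z,p_s\rangle\big)\to0 .
\end{equation}
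The middle block reads $y_t=\frac1t\sum_{s\le t}\Phi_z(y_{s-1})+o(1)$. Hence $\limsup_t\|y_t-y(z)\|$ is finite and at most half of itself, so $y_t\to y(z)$. Substituting in \eqref{eq:slln}, we find that
\[
\bar\chi_t\to\Psi(y(z))\quad\text{almost surely},\qquad
\Psi(y):=\Big(\pi(y),\ y,\ \sum_a\frac{y_a^2}{\pi_a(y)}\Big).
\]

Suppose that the lemma is false. Then there are $t_j\to\infty$ and unit vectors $g^{(j)}\to g=(g_0,g_1,g_2)$ with $\E\langle g^{(j)},\bar\chi_{t_j}\rangle^2\to0$. The density of $z$ is positive. So Fatou's lemma gives $\langle g,\Psi(y(z))\rangle=0$ for almost every $z\in\mathcal Q$, and by continuity for every $z\in\mathcal Q$. Thus $\langle g,\Psi\rangle$ vanishes near the origin. Being real analytic, it vanishes on $\R^K$.

The first block of $\Psi(y)$ is bounded, the second is linear, and the third is at least $\|y\|^2$. Letting $y\to\infty$ along rays gives $g_2=0$ and then $g_1=0$. Since $T$ maps onto $\one^\perp$, the range of $\pi$ is a nonempty relatively open subset of the simplex, and so it spans $\R^K$. Hence $g_0=0$, contradicting $\|g\|=1$.
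\end{proof}

The next lemma is a quantitative version of the converse in Theorem~\ref{thm:pop}(a). It requires no bound on the weights themselves.

\begin{lemma}[Rigidity of the bias]\label{lem:rigid}
Suppose that $H\one$ is not a multiple of a vector in $\{0,1\}^K$. For every $C_0$ there is a $C$ such that every $\theta$ with $\|\beta\|\le C_0$ satisfies $\|\beta-\beta^\circ\|\le C\|D\|_F$.
\end{lemma}

\begin{proof}
Put $\eta=\|D\|_F$. Since $\beta$ is bounded, we may assume that $\eta$ is below any fixed positive constant. By hypothesis, $\sum_{a\in J}T_a\ne0$ for every nonempty $J\subseteq[K]$. The vectors $\ell$ for which $b_J:=\sum_{a\in J}\ell^\top T_a$ is nonzero for all such $J$ form a dense open set, which contains a basis of $\R^K$. It is enough to prove $\ell^\top(\beta-\beta^\circ)=O(\eta)$ for each $\ell$ in one such basis.

Write $b_a=\ell^\top T_a$, $\alpha_a=\ell^\top A_a$ and $\alpha_*=\ell^\top u$, and put $P_a=\psi\alpha_a$ and $Q_a=\alpha_*\phi_a$. All coefficients of $h$ are $O(\eta)$, so \eqref{eq:h} gives
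\[
\psi\alpha_*=O(\eta),\qquad P_a+Q_a=b_a+O(\eta),\qquad \alpha_a\phi_a=-\lambda b_a+O(\eta).
\]
Thus $P_aQ_a=(\psi\alpha_*)(\alpha_a\phi_a)=O(\eta)$. For small $\eta$, one of $P_a,Q_a$ has absolute value at least $|b_a|/4$. The other is then $O(\eta)$, and the first is $b_a+O(\eta)$. Let $J$ be the set of arms for which $P_a$ is the large one. Since $\ell^\top\beta=(\sum_a\alpha_a)(\sum_a\phi_a)$ is bounded,
\[
O(\eta)=\psi\alpha_*\,\ell^\top\beta=\Big(\sum_aP_a\Big)\Big(\sum_aQ_a\Big)=b_Jb_{[K]\setminus J}+O(\eta).
\]
For small $\eta$, this forces $J=[K]$ or $J=\emptyset$.

If $J=[K]$, then $\psi\ne0$ and $\phi_a/\psi=\alpha_a\phi_a/P_a=-\lambda+O(\eta)$. Hence
\[
\ell^\top\beta=\Big(\sum_aP_a\Big)\Big(\sum_a\phi_a/\psi\Big)=-\lambda Kb_{[K]}+O(\eta)=\ell^\top\beta^\circ+O(\eta).
\]
If $J=\emptyset$, then $\alpha_*\ne0$ and $\alpha_a/\alpha_*=\alpha_a\phi_a/Q_a=-\lambda+O(\eta)$. The identity $\ell^\top\beta=(\sum_aQ_a)(\sum_a\alpha_a/\alpha_*)$ gives the same conclusion.
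\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Since $\sup_t\E\|y_t\|<\infty$, each $y_t$ lies in a fixed ball with probability at least $1/2$. On this ball the entries of $\pi$ are bounded away from zero. Lemma~\ref{lem:fisher} therefore gives $C^{-1}\Pi\preceq\Gamma\preceq\frac12\Pi$, uniformly in $N$.

With $\zeta=\sum_{t\le n}t^{-2}\le2$, the hypothesis $\cL(\theta)\le\cL(\theta^\circ)$ reads
\begin{equation}\label{eq:basic}
\sum_{t\le n}\E\|\beta/t+D\bar\chi_t\|_\Gamma^2\le\zeta\|\beta^\circ\|_\Gamma^2 .
\end{equation}
By Lemma~\ref{lem:two}, the quadratic form $(\beta,D)\mapsto\sum_{t\le2}\E\|\beta/t+D\bar\chi_t\|^2$ is positive definite on residual pairs. It does not depend on $N$, so \eqref{eq:basic} implies $\|\beta\|\le C$. The same form at $\beta=0$, together with Lemma~\ref{lem:excite}, gives $\sum_{t\le n}\E\|D\bar\chi_t\|_\Gamma^2\ge N\|D\|_F^2/C$ for all $N\ge3$. Expanding the squares in \eqref{eq:basic}, we obtain
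\begin{align}
\frac NC\|D\|_F^2
&\le\zeta\big(\|\beta^\circ\|_\Gamma^2-\|\beta\|_\Gamma^2\big)-2\sum_{t\le n}\frac1t\,\beta^\top\Gamma D\,\E\bar\chi_t\notag\\
&\le C\|\beta-\beta^\circ\|+C\|D\|_F\log N .\label{eq:final}
\end{align}

Because $\beta$ is bounded, \eqref{eq:final} yields $\|D\|_F\le C/\sqrt N$. A history with rewards in $[-\rho,\rho]$ has $\|\bar\chi_t\|\le C(1+\rho^2)$. Part (a) follows from $\err(\cH_t)=\beta/t+D\bar\chi_t$ and Lemma~\ref{lem:fisher}.

Under the hypothesis of (b), Lemma~\ref{lem:rigid} gives $\|\beta-\beta^\circ\|\le C\|D\|_F$. Then \eqref{eq:final} yields $\|D\|_F\le C(\log N)/N$, and so
\[
\|\err(\cH_t)-\beta^\circ/t\|\le\|\beta-\beta^\circ\|+\|D\|_F\|\bar\chi_t\|\le C(1+\rho^2)\frac{\log N}N .\qedhere
\]
\end{proof}

\end{document}
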